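# Priors That Reproduce Themselves Outside the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Dirichlet process with diffuse parameter, conditioned on the set of points missed by a sample drawn from it, again has its prior distribution. We determine all purely atomic random probability measures on a standard Borel space with this property, assuming no independence. If it holds for every sample size, the weights are mixed Poisson–Dirichlet, but the location of an atom may depend on its weight through a scale-stationary random kernel. If it is required for one observation only, the solutions correspond bijectively to stationary sequences of weight ratios and distinct locations. Sample sizes one and two together do not force mixed Poisson–Dirichlet weights, even when independence from the sample is added.

Keywords: Dirichlet process, Gamma process, size-biased deletion, Cox process.

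AMS-MOS Primary: 60G57. Secondary: 62E10, 62F15.

## 1. Introduction

Rolin (1992) ends his study of the Dirichlet process by splitting the posterior into a part carried by the observations and a part carried by the rest of the space. For a diffuse parameter, the second part, once normalized, is distributed like the prior. We ask which other priors reproduce themselves in this way. The related characterizations known to us, recalled in Section 2, assume an independence or Markov property. Here only equality in distribution is assumed.

Diffuse measures reproduce trivially, so we consider purely atomic ones. We describe all solutions for one observation (Theorem 3.4), and show that each further observation amounts to one conditional moment condition (Theorem 4.2). Our main result, Theorem 5.4, describes the solutions for all sample sizes. They form a class strictly larger than the mixtures of Dirichlet processes with diffuse parameters. Finally, Theorem 6.1 shows that the first two sample sizes do not characterize this class. We do not settle whether a larger finite number of them does.

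## 2. The Dirichlet Process and the Reproduction Property

Let $(S,\mathcal S)$ be a standard Borel space, identified with a Borel subset of $[0,1]$. We write $\varepsilon_x$ for the unit mass at $x$, $p(x)$ for $p(\{x\})$, and $\mathbb R_0^+=(0,\infty)$. The symbol $\sim$ also denotes equality in distribution.

Let $F$ be a random probability measure on $S$ and, given $F$, let $X_1^n=(X_1,\dots,X_n)$ be an i.i.d. sample from $F$. Define

$$P_n=F(\{X_1,\dots,X_n\}),\qquad F^{(n)}=F(\,\cdot\mid\{X_1,\dots,X_n\}^c)\quad\text{if }P_n<1. \tag{2.1}$$

**Definition 2.1.** *$F$ is $N$-reproducing if $P_n<1$ a.s. and $F^{(n)}\sim F$ for $1\le n\le N$. It is reproducing if this holds for every $N$.*

Let $F\sim\mathcal Di(\alpha\mu)$ be a Dirichlet process, with $\alpha>0$ and $\mu$ a diffuse probability measure. Formulas (5.26)–(5.28) of Rolin (1992) give

$$P_n\perp\!\!\!\perp F^{(n)}\perp\!\!\!\perp X_1^n,\qquad P_n\sim \mathrm{Be}(n,\alpha),\qquad F^{(n)}\sim F. \tag{2.2}$$

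By Ferguson (1973),

$$F=\sum_{k\ge1}J_k\varepsilon_{V_k}, \tag{2.3}$$

where the $V_k$ are i.i.d. with law $\mu$ and independent of the decreasing sequence $J$. The law of $J$ is the Poisson–Dirichlet distribution $\mathrm{PD}(\alpha)$. If $U$ is an independent gamma variable of shape $\alpha$ and scale one, the $UJ_k$ form a Poisson process of intensity

$$\lambda_\alpha(du)=\alpha u^{-1}e^{-u}\,du \tag{2.4}$$

(Kingman (1975)). In particular, $\alpha=\lim_k k/\ln(1/J_k)$ a.s.

Converses of (2.2) have a long history. McCloskey (1965) characterized $\mathrm{PD}(\alpha)$ by i.i.d. residual fractions in size-biased order. Related deletion properties appear in Kingman (1978) and Hoppe (1986), and Last (2020, Section 6) treats random measures. Pitman (1996) dropped the equality of the distributions and kept the independence. Gnedin, Haulk and Pitman (2010) required only that the first fraction be independent of the others. Gil-Leyva, Lijoi, Mena and Prünster (2026) replaced independence by a Markov property, under regularity conditions.

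We keep the equality of the distributions and drop the independence. A result of similar spirit, for another transformation and another family of laws, is due to Arguin (2007).

Let $\mathcal D$ be the set of purely atomic probability measures on $S$ with infinitely many atoms.

**Lemma 2.2.** *If $F$ is $1$-reproducing, then a.s. $F$ is diffuse or belongs to $\mathcal D$.*

**Proof:** Let $d(F)$ be the mass of the diffuse part of $F$. Since $d(F^{(1)})=d(F)/(1-P_1)\ge d(F)$ and the two variables have the same law, $d(F)P_1=0$ a.s. Hence $F$ is a.s. diffuse or purely atomic. The same argument shows that $F$ and $F^{(1)}$ have a.s. the same number of atoms, which must then be $0$ or $\infty$. ∎

On the event that $F$ is diffuse, $F^{(n)}=F$, and on its complement $F^{(n)}\in\mathcal D$. The two events can be treated separately, so **from now on we assume that $F\in\mathcal D$ a.s.**

For $p\in\mathcal D$, let $p_{-x}=p(\cdot\mid\{x\}^c)$. For bounded measurable $g$ on $\mathcal D$ and $j\ge0$, put

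$$K_jg(p)=\sum_xp(x)[1-p(x)]^j\,g(p_{-x}). \tag{2.5}$$

Thus $F$ is $1$-reproducing if and only if its law is invariant under the Markov kernel $K_0$.

The chain with kernel $K_0$ started at $p$ has a standard construction (see, e.g., Gnedin (2023)). Give each atom $x$ an independent exponential clock with rate proportional to $p(x)$, and remove the atoms as their clocks ring. In particular, each atom is removed after finitely many steps.

## 3. Reproduction after One Observation

**Definition 3.1.** *A ladder is a stationary sequence $Y=(\rho_i,v_i)_{i\in\mathbb Z}$ in $(0,1]\times S$ such that a.s. the $v_i$ are distinct, and $v_i<v_{i+1}$ whenever $\rho_i=1$.*

Given a ladder, set $x_0=1$ and $x_{i+1}=\rho_ix_i$ for $i\in\mathbb Z$. A stationary sequence is strictly increasing with probability zero, so a.s. the $\rho_i$ are not all equal to $1$. By the ergodic theorem, $x_i\to0$ and $x_{-i}\to\infty$ at least exponentially fast as $i\to\infty$.

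Let $e_i$, $i\in\mathbb Z$, be i.i.d. standard exponential variables independent of $Y$, and put $\tau_i=e_i/x_i$. Almost surely $|i|^{-2}\le e_i\le|i|$ for large $|i|$, so $\tau_i\to\infty$ and $\tau_{-i}\to0$. We may therefore define

$$F_Y=\frac{\sum_{i:\,\tau_i>\tau_0}x_i\varepsilon_{v_i}}{\sum_{i:\,\tau_i>\tau_0}x_i},\qquad G_Y=\frac{\sum_{i\ge0}x_i\varepsilon_{v_i}}{\sum_{i\ge0}x_i}. \tag{3.1}$$

We need two lemmas. The first is a discrete form of the invariance of Palm measures under bijective point shifts (Mecke (1975)).

**Lemma 3.2.** *Let $Z=(Z_i)_{i\in\mathbb Z}$ be stationary and let $\vartheta$ be the shift. Suppose that $Z$ measurably determines a total order $\prec$ on $\mathbb Z$, a.s. isomorphic to the usual one, such that $i\prec j$ for $\vartheta Z$ if and only if $i+1\prec j+1$ for $Z$. If $s$ is the successor of $0$ for $\prec$, then $\vartheta^sZ\sim Z$.*

**Proof:** For bounded $g$, stationarity gives

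$$E[g(\vartheta^sZ)]=\sum_kE[g(\vartheta^kZ);\,s=k]=\sum_kE[g(Z);\,0\text{ is the successor of }-k]=E[g(Z)].\qquad∎$$

Write $p\approx p'$ if $p(\cdot\mid A^c)=p'(\cdot\mid A^c)$ for some finite set $A$. Let $\mathcal I$ be the σ-field of measurable subsets of $\mathcal D$ that are unions of equivalence classes. Let $D:\mathcal D\to\mathcal D$ remove the heaviest atom (the leftmost one in case of a tie) and renormalize. The second lemma is a shift-coupling argument in the sense of Aldous and Thorisson (1993).

**Lemma 3.3.** *Two $K_0$-invariant laws that agree on $\mathcal I$ are equal. The same holds for two $D$-invariant laws.*

**Proof:** Let $p\approx p'$. Rescale $p'$ so that it coincides with $p$ outside a finite set, and use the same clocks outside that set. For some integer $d$, the two chains then satisfy $p_k=p'_{k+d}$ for all large $k$, a.s. Hence, for bounded $g$, the function

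$$\bar g=\limsup_n\frac1n\sum_{0\le k<n}K_0^kg$$

is $\mathcal I$-measurable. If $Q$ is $K_0$-invariant, the ergodic theorem and bounded convergence show that the limit exists $Q$-a.e. and that $\int\bar g\,dQ=\int g\,dQ$. This proves the first assertion. The second follows in the same way, since $D^kp=D^{k+d}p'$ for large $k$. ∎

**Theorem 3.4.** *A random element $F$ of $\mathcal D$ is $1$-reproducing if and only if $F\sim F_Y$ for some ladder $Y$. The law of $Y$ is determined by that of $F$.*

**Proof:** For the "if" part, take $Z_i=(\rho_i,v_i,e_i)$ and order $\mathbb Z$ by increasing $\tau_i$. A shift relabels the $\tau_i$ and multiplies them by a common factor, so Lemma 3.2 applies.

Given $Y$, $\tau_0$ and $I=\{i:\tau_i>\tau_0\}$, the variables $\tau_i-\tau_0$, $i\in I$, are independent and exponential with rates $x_i$. Therefore $(v_s\mid F_Y)\sim F_Y$. Replacing $Z$ by $\vartheta^sZ$ replaces $F_Y$ by $(F_Y)_{-v_s}$, so $F_Y$ is $1$-reproducing.

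For the "only if" part, let $(F_k)_{k\in\mathbb Z}$ be a stationary chain with kernel $K_0$ and $F_0\sim F$. Let $\xi_k$ be the atom removed from $F_k$, and put

$$W_k=F_k(\xi_k),\qquad s_0=1,\qquad s_{k+1}=(1-W_k)s_k,\qquad y_k=W_ks_k.$$

The $\xi_k$ are distinct and $s_kF_k=\sum_{l\ge k}y_l\varepsilon_{\xi_l}$. As $k\to\infty$ we have $y_k\to0$, and $s_{-k}$ grows at least exponentially by the ergodic theorem.

We claim that $y_{-k}\to\infty$. Let $\phi_k$ be the total mass of those atoms of $F_{-k}$ that have mass less than $k^{-3}$. Separating $\xi_{-k},\dots,\xi_{-1}$ from the other atoms, we get

$$\phi_k\le k\cdot k^{-3}+1/s_{-k}\le2k^{-2}\quad\text{for all large }k.$$

Since $P[W_{-k}<k^{-3}\mid F_{-k}]=\phi_k$, we also have $P[W_{-k}<k^{-3},\ \phi_k\le2k^{-2}]\le2k^{-2}$. By the Borel–Cantelli lemma, $y_{-k}\ge k^{-3}s_{-k}$ for all large $k$, which proves the claim.

Now order $\mathbb Z$ by decreasing $y_k$, breaking ties by increasing $\xi_k$. By the claim, this order is isomorphic to the usual one. Enumerate it as $(k_i)_{i\in\mathbb Z}$ with $k_0=0$, and set

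$$\rho_i=y_{k_{i+1}}/y_{k_i},\qquad v_i=\xi_{k_i}.$$

By Lemma 3.2 this is a ladder $Y$. Construct $F_Y$ with new independent clocks. Then $F_0\approx G_Y\approx F_Y$ a.s., and both $F_0$ and $F_Y$ are $1$-reproducing. Lemma 3.3 gives $F_0\sim F_Y$.

Finally, if $F\sim F_Y$ for some ladder $Y$, the law of $G_Y$ is $D$-invariant and agrees with that of $F$ on $\mathcal I$. By Lemma 3.3 it is unique. It determines the law of $(\rho_i,v_i)_{i\ge0}$, and hence that of $Y$. ∎

The Dirichlet process corresponds to i.i.d. pairs with law $\mathrm{Be}(\alpha,1)\otimes\mu$. Indeed, the $x_i$, $i\neq0$, then form the scale invariant Poisson process (see Arratia (1998)), and those retained in $F_Y$ are, given $\tau_0$, the jumps of a Gamma process. But the ratios may be any stationary sequence in $(0,1)$, even a constant one. For a different construction of random discrete distributions from scale invariance, see Pitman and Yor (1996).

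## 4. Reproduction after Several Observations

Let $T_ng(p)=E[g(F^{(n)})\mid F=p]$, with $T_0=I$ the identity. The operator $T_n$ removes a random number of atoms, and this number is correlated with what remains. Nevertheless, the successive differences of the $T_n$ factorize.

**Lemma 4.1.** *For $n\ge1$ and $j\ge2$,*

$$\sum_{0\le i\le n}(-1)^i\binom niT_i=(I-K_{n-1})\cdots(I-K_1)(I-K_0), \tag{4.1}$$

$$K_{j-1}K_{j-2}-2K_jK_{j-2}+K_jK_{j-1}=0. \tag{4.2}$$

**Proof:** Denote the left side of (4.1) by $\Delta_n$, with $\Delta_0=I$. Given $F=p$ and $X_1=x$, each later observation differs from $x$ with probability $r=1-p(x)$, and those that differ are i.i.d. from $p_{-x}$. Hence

$$T_{l+1}g(p)=\sum_xp(x)\sum_{0\le i\le l}\binom li r^i(1-r)^{l-i}\,T_ig(p_{-x}).$$

We have $\Delta_n-\Delta_{n+1}=\sum_l(-1)^l\binom nlT_{l+1}$, and

$$\sum_{i\le l\le n}(-1)^l\binom nl\binom li r^i(1-r)^{l-i}=(-1)^i\binom ni r^n.$$

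Therefore $\Delta_n-\Delta_{n+1}=K_n\Delta_n$, which proves (4.1).

Next, with $a=p(x)$ and $b=p(z)$,

$$K_iK_lg(p)=\sum_{x\ne z}ab\,(1-a)^{i-l-1}(1-a-b)^l\,g\big(p(\cdot\mid\{x,z\}^c)\big).$$

In (4.2) the pair $(x,z)$ thus receives the coefficient $ab(1-a-b)^{j-2}(a-b)$. This is antisymmetric, so the sum vanishes. ∎

Call a measurable function $h$ on $\mathcal D$ *invariant* if $h(F)=h(F^{(1)})$ a.s.

**Theorem 4.2.** *Let $N\ge2$ and let $F$ be a $1$-reproducing random element of $\mathcal D$. Then $F$ is $N$-reproducing if and only if there is an invariant function $\alpha:\mathcal D\to\mathbb R_0^+$ such that*

$$E[(1-P_1)^j\mid F^{(1)}]=\frac{\alpha(F^{(1)})}{\alpha(F^{(1)})+j},\qquad1\le j\le N-1. \tag{4.3}$$

**Proof:** Let $Q$ be the law of $F$. On $L^\infty(Q)$ define $L_j$ by

$$L_jh(F^{(1)})=E[h(F)(1-P_1)^j\mid F^{(1)}].$$

Then $\int h\,K_jg\,dQ=\int g\,L_jh\,dQ$. Put $m_j=L_j1$, so that $m_0=1$ and $0<m_j<1$ a.e. for $j\ge1$. If $c$ is bounded and invariant, then $L_jc=cm_j$. We use two facts about bounded functions $h$.

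(a) *$L_0h=h$ if and only if $h$ is invariant.* This follows from

$$E\big[(h(F)-h(F^{(1)}))^2\big]=2\int h\,(h-L_0h)\,dQ.$$

(b) *If $j\ge1$ and $m_j$ is invariant, then $h$ is invariant if and only if $c=(I-L_j)h$ is.* If $h$ is invariant, then $c=(1-m_j)h$. If $c$ is invariant, then

$$h=c\sum_{0\le k<r}m_j^k+L_j^rh,\qquad|L_j^rh|\le\|h\|_\infty m_j^r\to0,$$

so that $h=c/(1-m_j)$.

By binomial inversion, $F$ is $N$-reproducing if and only if $\int\Delta_{n+1}g\,dQ=0$ for all bounded $g$ and $0\le n\le N-1$. The case $n=0$ holds by assumption. By (4.1), the other cases read

$$(I-L_0)(I-L_1)\cdots(I-L_{n-1})(1-m_n)=0,\qquad1\le n\le N-1.$$

By (a), (b) and induction on $n$, these equations hold if and only if $m_1,\dots,m_{N-1}$ are invariant. This proves the "if" part.

Conversely, suppose these functions are invariant. Integrating (4.2) against $Q$ gives

$$m_{j-1}m_{j-2}-2m_jm_{j-2}+m_jm_{j-1}=0,\qquad2\le j\le N-1.$$

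Dividing by $m_jm_{j-1}m_{j-2}$ shows that $1/m_j$ is affine in $j$. This is (4.3), with $\alpha=m_1/(1-m_1)$. ∎

## 5. Characterization of the Reproducing Priors

We now let the law of $V_k$ in (2.3) depend on $J_k$.

**Definition 5.1.** *A stationary parameter is a random measure on $\mathbb R_0^+\times S$ of the form*

$$\Lambda(du,dv)=\alpha\,u^{-1}du\,\mu_u(dv), \tag{5.1}$$

*where $\alpha$ is a positive random variable and $(\mu_u)$ is a jointly measurable random probability kernel, such that*

*(i) for every $c>0$, replacing $\mu_u$ by $\mu_{cu}$ does not change the law of $\Lambda$;*

*(ii) a.s., $\Lambda(\mathbb R_0^+\times\{v\})=0$ for all $v\in S$.*

*We write $F\sim\mathcal Di^*(\Lambda)$ if $F\sim\sum_kJ_k\varepsilon_{V_k}$, where $(J\mid\Lambda)\sim\mathrm{PD}(\alpha)$ and, given $(\Lambda,J)$, the $V_k$ are independent with laws $\mu_{J_k}$.*

Dilations fix $\alpha$ and act continuously on measures, so (i) also holds conditionally on $\alpha$, for all $c$ simultaneously. Consequently, given $\alpha$, we may dilate $\Lambda$ by a factor computed from variables independent of $\Lambda$. The result is a copy of $\Lambda$ that is still independent of those variables.

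A Cox process directed by a random measure $M$ is a point process that is Poisson of intensity $M$ given $M$. Its law determines the law of $M$ (Kallenberg (2002), Chapter 12).

**Lemma 5.2.** *In Definition 5.1, let $U$ be, given $(\Lambda,J,V)$, a gamma variable of shape $\alpha$ and scale one. Then $\sum_k\varepsilon_{(UJ_k,V_k)}$ is a Cox process directed by a copy of $e^{-u}\Lambda(du,dv)$. The $V_k$ are a.s. distinct, and the law of $F$ determines that of $\Lambda$.*

**Proof:** Condition on $\alpha$. The kernel $\mu'_u=\mu_{u/U}$ defines a copy of $\Lambda$ independent of $(U,J)$, and $V_k$ has conditional law $\mu'_{UJ_k}$. The first assertion follows from (2.4) and the marking theorem.

By (ii), the expected number of pairs of points with the same second coordinate is zero. So $J$, $V$ and $\alpha$ are functions of $F$. The law of $F$ therefore determines that of the Cox process, and hence that of $\Lambda$. ∎

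The next lemma concerns the equation by which Mecke (1967) characterized Poisson processes, restricted to test functions that ignore the location of the removed point. The idea of deducing a Cox structure from a symmetry of conditional intensities is classical (see Kallenberg (1978)).

**Lemma 5.3.** *Let $\lambda\neq0$ be a locally finite measure on $\mathbb R_0^+$. Let $\eta$ be a point process on $\mathbb R_0^+\times S$ such that, for all measurable $f\ge0$,*

$$E\int f(u,\eta-\varepsilon_{(u,v)})\,\eta(du,dv)=\int E[f(u,\eta)]\,\lambda(du). \tag{5.2}$$

*Then $\eta$ is a Cox process directed by $\lambda(du)\mu_u(dv)$, for some random probability kernel $(\mu_u)$.*

**Proof:** Let $B$ be a compact interval with $b=\lambda(B)>0$. By (5.2), $E[\eta(B\times S)]=b$. List the points of $\eta$ in $B\times S$ in uniformly random order, and let $\pi_k$ be the distribution of this list restricted to the event that its length is $k$. Then (5.2) gives, for $u\in B$,

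$$(k+1)\,\pi_{k+1}(dz_1,\dots,dz_k,du\times S)=\pi_k(dz_1,\dots,dz_k)\,\lambda(du).$$

Hence $\pi_k$ has total mass $e^{-b}b^k/k!$. The normalized $\pi_k$ are symmetric and consistent, so they define an infinite exchangeable sequence in $B\times S$. Its first coordinates are i.i.d. with law $b^{-1}\lambda|_B$.

By de Finetti's theorem, this sequence is conditionally i.i.d. from a random law. By the law of large numbers, the first marginal of that law is $b^{-1}\lambda|_B$. Thus the restriction of $\eta$ to $B\times S$ is a Cox process, directed by a measure $M_B$ with first marginal $\lambda|_B$.

By uniqueness, the laws of the $M_B$ are consistent as $B\uparrow\mathbb R_0^+$. They define a random measure $M$ that directs $\eta$ and has first marginal $\lambda$. Disintegrating $P(d\omega)M(\omega,du,dv)$ with respect to $(\omega,u)$ gives the kernel. ∎

**Theorem 5.4.** *A random element $F$ of $\mathcal D$ is reproducing if and only if $F\sim\mathcal Di^*(\Lambda)$ for some stationary parameter $\Lambda$. The law of $\Lambda$ is unique.*

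**Proof:** Uniqueness is part of Lemma 5.2.

For the "if" part, condition on $\alpha$ and generate the sample by drawing indices $k$ with probabilities $J_k$. Let $J'$ be the ranked sequence of unobserved weights divided by $c=1-P_n$. By (2.2), $J'\sim\mathrm{PD}(\alpha)$, and $(c,J')$ is independent of $\Lambda$. The corresponding locations are conditionally independent with laws $\mu_{cJ'_k}$. The kernel $(\mu_{cu})$ defines a copy of $\Lambda$ independent of $J'$, so $F^{(n)}\sim F$.

For the "only if" part, Theorem 4.2 provides $\alpha=\alpha(F)=\alpha(F^{(1)})$ such that (4.3) holds for all $j$. That is,

$$(P_1\mid F^{(1)})\sim\mathrm{Be}(1,\alpha). \tag{5.3}$$

Conditioning on $\alpha$ preserves the sampling model, (5.3) and the relation $F^{(1)}\sim F$. We may thus assume that $\alpha$ is constant. The laws of $\Lambda$ obtained in this way can afterwards be mixed over $\alpha$: the map from the law of $\Lambda$ to that of $F$ is an injective Borel map between standard Borel spaces, so its inverse is Borel.

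*Step 1: passage to a Gamma process.* For a purely atomic measure $A$, put $\eta[A]=\sum_{v:A(v)>0}\varepsilon_{(A(v),v)}$. Let $U$ be gamma of shape $\alpha$ and scale one, independent of $(F,X_1)$, and let $\eta=\eta[UF]$. The left side of (5.2) equals

$$E\Big[P_1^{-1}f\big(UP_1,\ \eta[U(1-P_1)F^{(1)}]\big)\Big].$$

Here $U$, $P_1$ and $F^{(1)}$ are independent. The substitution $u=tw$, $t'=t(1-w)$ gives

$$\frac1w\,\alpha(1-w)^{\alpha-1}dw\ \frac{t^{\alpha-1}e^{-t}}{\Gamma(\alpha)}dt=\lambda_\alpha(du)\ \frac{t'^{\,\alpha-1}e^{-t'}}{\Gamma(\alpha)}dt'.$$

Since $F^{(1)}\sim F$, equation (5.2) holds with $\lambda=\lambda_\alpha$. By Lemma 5.3, on an extension of the probability space, $\eta$ is a Cox process directed by $e^{-u}\Lambda(du,dv)$, with $\Lambda$ of the form (5.1). No two points of $\eta$ have the same second coordinate, which forces (ii).

*Step 2: stationarity.* Fix $c>0$, and let $P'$ have density $c^\alpha e^{-(c-1)U}$ with respect to $P$. Under $P'$, the pair $(cU,F)$ has the law that $(U,F)$ has under $P$. Hence $\eta[cUF]$ under $P'$ is distributed like $\eta$ under $P$.

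On the other hand, $U=\int u\,\eta(du,dv)$, and under $P$ its conditional law given $\Lambda$ is gamma of shape $\alpha$. So $\Lambda$ has the same law under $P'$ as under $P$. By the Laplace functional of a Poisson process, under $P'$ and given $\Lambda$, the process $\eta$ is Poisson of intensity $\alpha u^{-1}e^{-cu}du\,\mu_u(dv)$.

Thus, under $P'$, $\eta[cUF]$ is directed by $\lambda_\alpha(du)\mu_{u/c}(dv)$. Uniqueness of the directing law gives (i).

So $\Lambda$ is a stationary parameter, and $\eta$ has the law of the point process in Lemma 5.2. Since $F$ is recovered from $\eta$ by normalization, $F\sim\mathcal Di^*(\Lambda)$. ∎

Kernels that do not depend on $u$ give the mixtures of Dirichlet processes with diffuse parameters. For a different example, take $S=\mathbb R/\mathbb Z$, $J\sim\mathrm{PD}(\alpha)$, and $\Theta$ uniform on $S$ and independent of $J$. Then

$$F=\sum_{k\ge1}J_k\,\varepsilon_{\Theta+\ln J_k} \tag{5.4}$$

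is reproducing. Here the locations of two atoms determine the ratio of their masses up to an integer power of $e$, so $F$ is not a mixture of Dirichlet processes.

Such examples are excluded once the independence from the sample in (2.2) is required for a single observation.

**Corollary 5.5.** *Let $F$ be a reproducing random element of $\mathcal D$, and let $\mu$ be the law of $X_1$. Then $F^{(1)}\perp\!\!\!\perp X_1$ if and only if $\mu$ is diffuse and the law of $F$ is a mixture over $\alpha$ of the laws $\mathcal Di(\alpha\mu)$. If moreover $F^{(2)}\perp\!\!\!\perp X_1^2$, then $F$ is a Dirichlet process.*

**Proof:** The "if" part follows from (2.2). Conversely, let $F\sim\mathcal Di^*(\Lambda)$ and $F^{(1)}\perp\!\!\!\perp X_1$. Since $\alpha$ is a function of $F^{(1)}$, conditioning on it changes neither the independence nor $\mu$. We take it to be constant.

Fix $B\in\mathcal S$ and put $Z_t=\mu_{e^t}(B)-\mu(B)$. By (i), $E[Z_tZ_s]=C(t-s)$ for a.e. $(t,s)$, where $C$ is bounded and measurable. The variable $\ln[P_1/(1-P_1)]$ has density $k(t)=\alpha e^t(1+e^t)^{-\alpha-1}$. Put $H(s)=\int C(t)k(t-s)\,dt$.

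Let $J'$ be the ranked weights of $F^{(1)}$. Then $P_1$, $J'$ and $\Lambda$ are independent. For every integer $a\ge1$,

$$\begin{aligned}0&=E\Big[\big(\mathbf 1_B(X_1)-\mu(B)\big)\sum_xF^{(1)}(x)^a\big(\mathbf 1_B(x)-\mu(B)\big)\Big]\\&=E\Big[\sum_lJ_l'^{\,a}H(-\ln J'_l)\Big]=\int_0^1u^{a-1}\alpha(1-u)^{\alpha-1}H(-\ln u)\,du,\end{aligned}$$

where the last equality is Proposition 4.2 of Rolin (1992). Hence $H=0$ on $\mathbb R_0^+$.

The function $k$ is holomorphic and decays exponentially in a strip around the real axis. So $H$ is real analytic, and it vanishes on $\mathbb R$. The Fourier transform of $k$ is $\Gamma(1+i\tau)\Gamma(\alpha-i\tau)/\Gamma(\alpha)$, which has no real zero. By Wiener's theorem, the translates of $k$ span a dense subspace of $L^1$, so $C=0$ a.e.

Therefore the integral of $Z$ over any bounded interval vanishes a.s. Letting $B$ run through a countable generating algebra, we obtain $\mu_u=\mu$ for a.e. $u$. By (ii), $\mu$ is diffuse.

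Finally, $\alpha$ is also a function of $F^{(2)}$, and $P[X_1=X_2\mid\alpha]=1/(1+\alpha)$. If $F^{(2)}\perp\!\!\!\perp X_1^2$, then $\alpha$ is constant. ∎

The condition $F^{(1)}\perp\!\!\!\perp X_1$ holds automatically when the locations are i.i.d. from a diffuse law and independent of the weights. Among such purely atomic priors, reproduction alone therefore characterizes the Dirichlet processes with random $\alpha$.

## 6. Two Observations Do Not Suffice

In view of the regression characterizations of the gamma law, one might expect the single condition (4.3) with $j=1$ to imply all the others. It does not.

**Theorem 6.1.** *Let $\mu$ be a diffuse probability measure on $S$. For every sufficiently small $q>0$ there is a random probability measure $F=\sum_kJ_k\varepsilon_{V_k}$, with $V_k$ i.i.d. from $\mu$ and independent of $J$, such that*

*(i) every ratio $J_{k+1}/J_k$ belongs to $\{q,q^2,q^3,\dots\}$;*

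*(ii) $F^{(n)}\sim F$ and $F^{(n)}\perp\!\!\!\perp X_1^n$ for $n=1,2$.*

**Proof:** We express the required properties as two equations, solve them at $q=0$, and apply the implicit function theorem. Throughout, $\delta=1/16$.

*Step 1: a family of laws.* Let $\mathbb G$ be the space of sequences $y=(k_1,k_2,\dots)$ of positive integers, with shift $\sigma$. Put

$$O(y)=\{0,k_1,k_1+k_2,\dots\},\qquad\Sigma(y)=\sum_{l\in O(y)}q^l,$$

and associate with $y$ the weights $q^l/\Sigma(y)$, $l\in O(y)$. Write $(k,y)$ for $y$ preceded by $k$. For $l\ge1$ not in $O(y)$, define $y^l$ by $O(y^l)=O(y)\cup\{l\}$.

Let two sequences be at distance $2^{-n}$ when they have exactly $n$ initial terms in common. Let $\mathcal B$ be the Banach algebra of bounded Lipschitz functions on $\mathbb G$, with norm $\|h\|=\sup|h|+\mathrm{Lip}(h)$. For $\varphi\in\mathcal B$, put $w(y)=2^{-k_1}e^{\varphi(y)}$.

We use the following result (Mauldin and Urbański (2003), Section 2.7). Suppose that $\sum_k\sup w(k,\cdot)<\infty$ and that the oscillation of $\ln w$ on cylinders of length $n\ge1$ is uniformly $O(2^{-n})$. Then there are a probability measure $\nu$ on $\mathbb G$ and a number $\kappa>0$ such that, for measurable $h\ge0$,

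$$\int\sum_kw(k,y)h(k,y)\,\nu(dy)=\kappa\int h\,d\nu. \tag{6.1}$$

Our $w$ satisfies these assumptions. Let $F$ have the weights associated with $y\sim\nu$, and independent locations drawn i.i.d. from $\mu$. Then (i) holds.

*Step 2: the equations.* Put $r_l(y)=0$ if $l\in O(y)$. If $k_1+\dots+k_{i-1}<l<k_1+\dots+k_i$, put

$$r_l(y)=\frac{\prod_{0\le m\le i}w(\sigma^my^l)}{\prod_{0\le m<i}w(\sigma^my)}. \tag{6.2}$$

In this case $\sigma^{i+1}y^l=\sigma^iy$, and iterating (6.1) gives $\nu(dy^l)=\kappa^{-1}r_l(y)\,\nu(dy)$.

The sequences that lead to $y$ by removal of one atom are the $(k,y)$ and the $y^l$. So, if $y'$ is the sequence associated with $F^{(1)}$,

$$E[(1-P_1)^jh(y')]=\kappa^{-1}\int hA_j\,d\nu, \tag{6.3}$$

where

$$A_j=\sum_{k\ge1}w(k,\cdot)\frac{(q^k\Sigma)^j}{(1+q^k\Sigma)^{j+1}}+\sum_{l\ge1}r_l\,\frac{q^l\,\Sigma^j}{(\Sigma+q^l)^{j+1}}. \tag{6.4}$$

Define $\mathcal E(q,\varphi)=(A_0,A_1/q)$. We shall solve $\mathcal E(q,\varphi)=(1,\delta)$.

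*Step 3: regularity.* The indicator of $\{l\in O(y)\}$ depends only on the first $l$ terms of $y$, so its norm is at most $1+2^l$. Thus $\Sigma$ is a holomorphic function of $q$ near $0$, with values in the complexification of $\mathcal B$, and equals $1$ at $q=0$.

In (6.2) we have $i\le l$, and the powers of $2$ cancel. Hence $r_l=\mathbf 1_{\{l\notin O\}}\exp(R_l\varphi)$, where $R_l$ is linear, and $R_l\varphi(y)$ is a signed sum of at most $2l+1$ values of $\varphi$ (zero if $l\in O(y)$). Considering separately the pairs of sequences with at least $l$ common initial terms and the other pairs, we obtain

$$\sup|R_l\varphi|\le(2l+1)\|\varphi\|,\qquad\mathrm{Lip}(R_l\varphi)\le(2l+1)2^l\|\varphi\|.$$

Since $\|e^h\|\le e^{\sup|h|}(1+\mathrm{Lip}(h))$, on each bounded set of complex $\varphi$ there is a constant $C$ with $\|r_l\|\le C^l$ for all $l$. Also $\|w(k,\cdot)\|\le2^{-k}e^{\|\varphi\|}$.

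The series for $A_0$ and $A_1/q$ therefore converge uniformly in a complex neighbourhood of any point $(0,\varphi)$. So $\mathcal E$ is smooth there, with values in $\mathcal B^2$, and

$$\mathcal E(0,\varphi)=\Big(\sum_kw(k,\cdot),\ \ w(1,\cdot)+r_1\Big). \tag{6.5}$$

*Step 4: a smooth right inverse at $q=0$.* For $(f,g)\in\mathcal B^2$ near $(1,\delta)$, we solve $\mathcal E(0,\varphi)=(f,g)$. Write

$$g_k=g(k,\cdot),\qquad b=w(1,\cdot),\qquad u_k=w(k,\cdot)\,b(k,\cdot),\qquad u_0=0.$$

By (6.2), $r_1(k,\cdot)=u_{k-1}/w(k,\cdot)$. So the second equation is

$$u_k+u_{k-1}=g_k\,w(k,\cdot),\qquad k\ge1.$$

We look for a solution with $u_1=g_1b$ and $u_k=2^{2-k}c$ for $k\ge2$, where $b,c\in\mathcal B$. Accordingly, we define

$$w(1,\cdot)=b,\qquad w(2,\cdot)=\frac{g_1b+c}{g_2},\qquad w(k,\cdot)=\frac{3\cdot2^{2-k}c}{g_k}\quad(k\ge3). \tag{6.6}$$

The first equation, $\sum_kw(k,\cdot)=f$, is linear in $c$ and determines $c$ as a smooth function of $(b,f,g)$. At $(f,g)=(1,\delta)$ it gives $c=\delta(1-2b)/4$. The $u_k$ have the prescribed values, so that the second equation holds, provided that

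$$b(1,\cdot)=g_1,\qquad b(2,\cdot)=\frac{g_2\,c}{g_1b+c},\qquad b(k,\cdot)=\frac{g_k}3\quad(k\ge3). \tag{6.7}$$

This is a fixed point equation $b=\Psi(b,f,g)$ in $\mathcal B$. At $(f,g)=(1,\delta)$ it reads

$$b(1,z)=\delta,\qquad b(2,z)=\psi(b(z)),\qquad b(k,z)=\delta/3\quad(k\ge3),$$

where $\psi(t)=\delta(1-2t)/(1+2t)$. The function $\psi$ maps $[\delta/3,\delta]$ into itself, and on this interval $|\psi'|\le1/4$ and $|\psi''|\le1$. By contraction in the uniform norm, there is a solution $b_0$ with values in $[\delta/3,\delta]$. By induction, its oscillation on cylinders of length $n$ is at most $\delta4^{-n}$. So $b_0\in\mathcal B$ and $\mathrm{Lip}(b_0)\le\delta$.

The derivative of $\Psi$ in $b$ at $(b_0,1,\delta)$ is

$$h\mapsto\mathbf 1_{\{k_1=2\}}\cdot\big(\psi'(b_0)h\big)\circ\sigma.$$

Its norm is at most $2\|\psi'(b_0)\|\le2(1/4+\delta)<1$. By the implicit function theorem, (6.7) has a solution $b$ depending smoothly on $(f,g)$ near $(1,\delta)$.

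By (6.6), $2^{k_1}w$ is then an element of $\mathcal B$ that depends smoothly on $(f,g)$ and is bounded below by a positive constant. Its logarithm $\varphi(f,g)$ satisfies $\mathcal E(0,\varphi(f,g))=(f,g)$.

*Step 5: conclusion.* The smooth map $(q,f,g)\mapsto\mathcal E(q,\varphi(f,g))$ is the identity in $(f,g)$ when $q=0$. By the implicit function theorem again, for every small $q>0$ there is a $\varphi$ with $A_0=1$ and $A_1=q\delta$.

Taking $j=0$ and $h=1$ in (6.3) gives $\kappa=1$. Hence $y'\sim\nu$ and $E[1-P_1\mid y']=q\delta$. The locations are i.i.d. and independent of the weights, so

$$F^{(1)}\sim F,\qquad F^{(1)}\perp\!\!\!\perp X_1,\qquad E[1-P_1\mid F^{(1)}]=q\delta.$$

Theorem 4.2 gives $F^{(2)}\sim F$. Moreover, for bounded $h$ on $\mathcal D$,

$$E[h(F^{(2)});\,X_1=X_2]=E[P_1h(F^{(1)})]=(1-q\delta)\,E[h(F)].$$

Thus $F^{(2)}$ is independent of the event $\{X_1=X_2\}$. Given $F^{(2)}$ and the indicator of this event, the distinct observed values are i.i.d. from $\mu$. Therefore $F^{(2)}\perp\!\!\!\perp X_1^2$. ∎

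By (i), the law of these weights is singular with respect to every mixture of Poisson–Dirichlet laws, so $F$ is not reproducing. It remains open whether there is a finite $N\ge3$ for which every $N$-reproducing prior is reproducing.

## REFERENCES

Aldous, D.J. and H. Thorisson (1993). Shift-coupling. *Stochastic Processes and their Applications*, 44, 1–14.

Arguin, L.-P. (2007). A dynamical characterization of Poisson–Dirichlet distributions. *Electronic Communications in Probability*, 12, 283–290.

Arratia, R. (1998). On the central role of the scale invariant Poisson processes on $(0,\infty)$. In *Microsurveys in Discrete Probability*. Providence: American Mathematical Society. arXiv:1611.05572.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1, 209–230.

Gil-Leyva, M.F., Lijoi, A., Mena, R.H. and I. Prünster (2026). Markov stick-breaking processes. arXiv:2601.16561.

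Gnedin, A. (2023). Infinite size-biased orders. arXiv:2309.15799.

Gnedin, A., Haulk, C. and J. Pitman (2010). Characterizations of exchangeable partitions and random discrete distributions by deletion properties. In *Probability and Mathematical Genetics*. Cambridge University Press. arXiv:0909.3642.

Hoppe, F.M. (1986). Size-biased filtering of Poisson–Dirichlet samples with an application to partition structures in genetics. *Journal of Applied Probability*, 23, 1008–1012.

Kallenberg, O. (1978). On conditional intensities of point processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 41, 205–220.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edition. New York: Springer.

Kingman, J.F.C. (1975). Random discrete distributions. *Journal of the Royal Statistical Society B*, 37, 1–22.

Kingman, J.F.C. (1978). Random partitions in population genetics. *Proceedings of the Royal Society of London A*, 361, 1–20.

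Last, G. (2020). An integral characterization of the Dirichlet process. *Journal of Theoretical Probability*, 33, 918–930.

Mauldin, R.D. and M. Urbański (2003). *Graph Directed Markov Systems*. Cambridge University Press.

McCloskey, J.W. (1965). *A Model for the Distribution of Individuals by Species in an Environment*. Ph.D. thesis, Michigan State University.

Mecke, J. (1967). Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 36–58.

Mecke, J. (1975). Invarianzeigenschaften allgemeiner Palmscher Maße. *Mathematische Nachrichten*, 65, 335–344.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Advances in Applied Probability*, 28, 525–539.

Pitman, J. and M. Yor (1996). Random discrete distributions derived from self-similar random sets. *Electronic Journal of Probability*, 1, paper 4.

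Rolin, J.-M. (1992). Some useful properties of the Dirichlet process. Discussion paper, Université Catholique de Louvain.
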